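# Logics and Games for True Concurrency with Global Second-Order Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gutierrez's games for true concurrency the players have *local* second-order power: they may choose sets of concurrently enabled transitions. We prove that model-checking remains decidable on finite systems, and so on regular trace event structures, when they may choose *arbitrary* conflict-free sets of events, inside arbitrarily nested fixpoints. We require that fixpoint arguments and parameters be finite, and that a recursive call never separate two recorded events that have the same action and are currently treated alike. The resulting mu-calculus strictly contains Gutierrez's logic, Madhusudan's monadic trace logic and the history-preserving mu-calculus of Baldan, Crafa and Padoan. Decidability is lost if one event per call is exempted from the requirement, or if all strongly regular event structures are admitted. We derive a hierarchy of equivalences, decidable on finite systems, that converges to hereditary history-preserving bisimilarity. We also show that, contrary to an earlier claim, local causality does not characterise history-preserving bisimilarity on free-choice nets without auto-concurrency.

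## 1 Introduction

A finite concurrent system unfolds into a possibly infinite event structure, which records its causality and its conflicts. The monadic second-order (MSO) theory of this structure can be undecidable [14]. A decidable logic for partial order semantics must therefore give something up, and two ways of doing so have been studied.

The first keeps recursion and makes quantification local. Gutierrez [10] proved that the model-checking game of his trace fixpoint logic $\mathbb L_\mu$ is decidable on finite systems and regular trace event structures. Its set quantifier sees only the transitions enabled in the current state. Baldan and Padoan [2] later proved decidability for $\mu\mathcal L_{hp}$, which also remembers boundedly many past events, and Padoan [15] combined operators of both kinds. The second way keeps global quantification and drops recursion. This gives Madhusudan's monadic trace logic MTL [14], which quantifies over all conflict-free sets but has no fixpoints.

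We show that the two can be had together. Our logic $\mathbb G_\mu$ has the quantifiers of MTL, and least and greatest fixpoints of any arity over finite marked configurations. Recursive calls may occur under any alternation of global quantifiers. Their one restriction is that they must not *split a cell*: recorded events that are currently indistinguishable must remain so. The main result, Theorem 4.6, is that the model-checking game of $\mathbb G_\mu$ is decidable on every finite system, with effectively regular winning regions. Its board may be uncountable, so the finite-board argument of [10] does not apply.

We then locate the limits of this theorem. Splitting off a single event per call makes the problem undecidable. So does passing from trace event structures to the strongly regular ones treated in [2]. The full fixpoint logic of Baldan and Crafa [1] cannot be included either, because it has undecidable model-checking on a fixed finite safe net.

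The theorem also gives stronger decidable bisimulation games, in which computations may be rolled back unboundedly far and unboundedly often, subject to $r$ nested checkpoints. One checkpoint already strictly refines the trace history-preserving bisimilarity of [10]. The limit over all $r$ is hereditary history-preserving bisimilarity.

One statement of [10] needs correcting. It says that a fragment of $\mathbb L_\mu$ characterises history-preserving bisimilarity on a class containing the free-choice nets without auto-concurrency. Proposition 3.6 refutes this, and with it both conjectures of that paper. Nothing below relies on that statement.

Section 2 fixes the background and Section 3 introduces the logic. Sections 4 and 5 treat model-checking and bisimulation. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries

### 2.1 Partial Order Models of Concurrency

**Definition 2.1.** A *finite system* $\mathfrak T$ has a finite set $S$ of states, an initial state $s_0$, a finite set $A$ of labelled actions, a partial transition function $(s,a)\mapsto s\cdot a$, and an irreflexive symmetric *independence* relation on $A$. For independent $a,b$ we require:

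- if $s\cdot ab$ is defined, then $s\cdot ba=s\cdot ab$;
- if $s\cdot a$ and $s\cdot b$ are defined, then so is $s\cdot ab$.

A *run* is a finite or infinite word over $A$ that can be read from $s_0$. ◁

Different actions may have the same label, so nondeterminism and auto-concurrency are allowed. Finite safe Petri nets are finite systems. So are finite transition systems with independence, whose actions are the classes of transitions linked by concurrency diamonds. Regular trace event structures are the unfoldings of finite safe nets [17], and we take them to be presented by finite systems.

The *unfolding* of $\mathfrak T$ is a countable event structure $(E,\le,\#,\lambda)$, where $\lambda:E\to A$ and every event has finitely many causes. A *configuration* is a conflict-free, downward closed set of events, possibly infinite. A *listing* of a downward closed set is an enumeration of it without repetition, of length at most $\omega$, in which causes come first. Every downward closed set has one. We use three standard facts [19].

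- **(U1)** Applying $\lambda$ gives a bijection from listings of configurations to runs.
- **(U2)** On a listing $e_1e_2\cdots$ of a configuration, $\le$ is generated by the pairs $(e_i,e_j)$ with $i<j$ and dependent actions.
- **(U3)** Two finite runs list the same configuration iff they differ by exchanges of adjacent independent actions.

In particular, each finite configuration leads to a well-defined state.

### 2.2 Modal Logics and Bisimulation Games

MTL is MSO over the unfolding, with set quantifiers restricted to conflict-free sets.

The two modal logics are evaluated at *processes* $(C,e_1,\dots,e_n,R)$, where $n\ge1$. Here $C$ is a finite configuration, each *pointer* $e_i$ is an event of $C$ or is undefined, and $R$ is a set of pairwise concurrent events enabled at $C$. A maximal such set is a *maximal trace*. Both logics have Boolean operators and fixpoints.

In $\mathbb L_\mu$ [10], read on the unfolding, there is one pointer, which holds the last event.

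- The modality $\langle a\rangle_c$ executes an enabled $a$-labelled event caused by the last event, and $\langle a\rangle_{nc}$ executes one not caused by it. First events count as caused. The event must belong to $R$ if $R\neq\emptyset$, and $R$ is then emptied.
- The modality $\langle\otimes\rangle$ replaces an empty $R$ by a maximal trace, and leaves a nonempty $R$ unchanged.

In $\mu\mathcal L_{hp}$ [1,2], $R$ is empty and there is a pointer for each event variable. A modality executes an enabled event that has a prescribed label and prescribed causal relations to the pointers, and puts a pointer on it. Recursive calls may rearrange the pointers.

A *match* between two systems is a label-preserving order isomorphism between finite configurations, viewed as a set of pairs. The *hp game* starts at the empty match. In a *forward move*, Adam picks an enabled event on either side, and Eve must extend the match by a pair containing it. Eve loses only when she cannot answer. The game has two variants.

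- In the *hhp game*, Adam may also replace the current match by any match contained in it.
- In the *thp game* [10], Adam may precede a forward move by selecting a maximal trace on one side. Eve selects one on the other side, and the move is confined to these sets.

We write $\sim_{hp}$, $\sim_{hhp}$ and $\sim_{thp}$ for the three equivalences.

### 2.3 Monadic Logic on Words

Words have length at most $\omega$. A *relabelling* is a map $\Gamma\to\Gamma'\cup\{\varepsilon\}$ between finite alphabets, applied letter by letter. We write $w\equiv_q w'$ if the two words satisfy the same MSO sentences of quantifier rank at most $q$. The following facts are classical [16,18].

- **(W1)** Regular languages are exactly the MSO-definable ones. They are effectively closed under Boolean operations and under images and inverse images of relabellings. Their equality is decidable.
- **(W2)** The relation $\equiv_q$ has finite index. If $q\ge1$, equivalent words contain the same letters.
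- **(W3)** Relabellings preserve $\equiv_q$. If $u\equiv_q u'$ are finite, then $uv\equiv_q u'v$.
- **(W4)** Let $u\equiv_{q+2}u'$, and let $u^+$ add a component in $\{0,1,2\}$ at each position of $u$. Then $u'$ has such an extension $u'^+$ with $u^+\equiv_q u'^+$.

## 3 Mu-Calculi with Partial Order Semantics

### 3.1 A Fixpoint Logic with Global Quantifiers

A *marked configuration* is a pair $(C,M)$ in which $C$ is a configuration and $M\subseteq C$. An *assignment* $\rho$ maps a finite set $V$ of variables to marked configurations. Its *history* $H(\rho)$ is the union of their configurations, and may contain conflicts. We call $\rho$ *finite* if $H(\rho)$ is finite.

**Definition 3.1 (Cells).** The *colour* of an event $e$ under $\rho$ is a map $c:V\to\{0,1,2\}$. If $\rho(X)=(C,M)$, then $c(X)$ is $0$, $1$ or $2$ according as $e\notin C$, $e\in C\setminus M$ or $e\in M$. The *letter* of $e$ is $(\lambda(e),c)$. A *cell* of $\rho$ is a class of events of $H(\rho)$ with the same letter. An assignment $\rho'$ *respects* $\rho$ if the colour under $\rho'$ is constant on each cell of $\rho$. ◁

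**Definition 3.2 (Syntax).** A term $t$ is either $X$, denoting the configuration of the variable $X$, or $X^\bullet$, denoting its marks. The formulae of $\mathbb G_\mu$ are

$$\phi::= t\subseteq t'\mid t\le t'\mid a(t)\mid \mathrm{at}_s(X)\mid\neg\phi\mid\phi\wedge\phi\mid\exists X.\phi\mid Z(\bar Y)\mid[\sigma Z(\bar P;\bar X).\phi](\bar Y),$$

where $a\in A$, $s\in S$, $\sigma\in\{\mu,\nu\}$ and $|\bar Y|=|\bar X|$.

The last construct binds $Z$ and the *arguments* $\bar X$ in the *body* $\phi$. Its free variables are $\bar Y$ and the *parameters* $\bar P$. Put $W_Z=\bar P\cup\bar X$. The free variables of a *call* $Z(\bar Y)$ are $W_Z\cup\bar Y$. Those of the body must lie in $W_Z$, and $Z$ must occur in the body only under an even number of negations. We work with subformulae of a sentence in which no variable is bound twice. ◁

For a call or fixpoint formula of $Z$, let $\rho\langle\bar Y\rangle$ be the assignment on $W_Z$ that agrees with $\rho$ on $\bar P$ and gives $\bar X$ the values $\rho(\bar Y)$. A call is *legal* at $\rho$ if $\rho|_{W_Z}$ and $\rho\langle\bar Y\rangle$ are finite and the second respects the first.

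**Definition 3.3 (Semantics).** Inclusion and the connectives have their usual meaning, and $\exists$ ranges over all marked configurations, finite or infinite. The other atoms are read as follows.

- $t\le t'$ holds if some event of $t$ is below or equal to some event of $t'$.
- $a(t)$ holds if some event of $t$ has action $a$.
- $\mathrm{at}_s(X)$ holds if $X$ is finite and leads to $s$.

A *valuation* $\mathcal V$ gives each $Z$ a set of finite assignments on $W_Z$.

- $Z(\bar Y)$ holds at $\rho$ if the call is legal and $\rho\langle\bar Y\rangle\in\mathcal V(Z)$.
- $[\sigma Z(\bar P;\bar X).\phi](\bar Y)$ holds at $\rho$ if $\rho\langle\bar Y\rangle$ belongs to the least ($\sigma=\mu$) or greatest ($\sigma=\nu$) fixpoint of the monotone operator
$$F(Q)=\{\tau\text{ finite on }W_Z:\ \tau\models_{\mathcal V[Z:=Q]}\phi\}.\qquad ◁$$

Legality constrains only the events in the current history. A call may add any finite amount of new behaviour and mark it freely, follow several conflicting computations, or return to a stored configuration. The initial application of a fixpoint may even split cells.

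### 3.2 Expressive Power

**Proposition 3.4.** *Sentences of MTL, $\mathbb L_\mu$ and $\mu\mathcal L_{hp}$ translate effectively into $\mathbb G_\mu$.*

*Proof.* The terms $X^\bullet$ range over exactly the conflict-free sets. Singletons are definable by inclusion, and labels are disjunctions of actions. Two events conflict iff no configuration contains both. This translates MTL.

Represent a process by the tuple $(C,\{e_1\}),\dots,(C,\{e_n\}),(C\cup R,\emptyset)$, with empty marks for undefined pointers. Each modality becomes a quantifier over such tuples, restricted by an MTL formula. Each fixpoint takes one tuple as its arguments, and takes the arguments of all enclosing fixpoints as parameters. This transcribes the semantic clauses, so it suffices to show that every call reached is legal.

Say that a process $p'$ is *later* than $p$ if $C\subseteq C'$ and each defined pointer of $p'$ is a pointer of $p$ or lies outside $C$. This is a preorder. Modalities and rearrangements of pointers lead to later processes. At a call, therefore, $W_Z$ holds successively later processes $p_1,\dots,p_k$, and the new argument $p$ is later than $p_k$.

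The set $C_k$ is a union of cells, and each pointer of $p_k$ forms a cell by itself. All other events of $C_k$ are present and unmarked in every component of $p$. A cell outside $C_k$ lies in some $R_i$, and is a singleton because concurrent events have different actions. So no cell is split. ∎

From now on we use MTL-definable properties as abbreviations. To compare logics across systems, we consider sentences that refer to labels only.

**Proposition 3.5.** *Some $\mathbb G_\mu$ sentence is not equivalent, on finite systems, to any Boolean combination of sentences of MTL, $\mathbb L_\mu$ and $\mu\mathcal L_{hp}$.*

*Proof.* Consider the sequential systems $P_0=a$, $Q_0=a+a$ and
$$P_{h+1}=a.P_h+a.Q_h+a.P_h,\qquad Q_{h+1}=a.P_h+a.Q_h+a.Q_h .$$
All maximal runs of $P_h$ and $Q_h$ have labels $a^{h+1}$, and there is no concurrency. Hence the modal logics cannot distinguish them.

By induction, the duplicator wins the $h$-round Ehrenfeucht–Fraïssé game for MTL on $P_h,Q_h$. The case $h=0$ is trivial. On $P_{h+1},Q_{h+1}$, every conflict-free set lies in one summand. She copies the first move into an identical summand on the other side, and pairs off the remaining summands. Each pair is identical or consists of $a.P_h$ and $a.Q_h$. She therefore survives $h$ more rounds by playing in each pair separately, copying choices on its first event.

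Write $X\lessdot Y$ if $Y$ is unmarked and extends $X$ by one event. The sentence
$$[\mu Z(;X).\ \neg\exists Y_0(X\lessdot Y_0)\ \vee\ \exists Y_1,Y_2\,(Y_1\ne Y_2\wedge\textstyle\bigwedge_{i=1,2}(X\lessdot Y_i\wedge Z(Y_i)))](\emptyset)$$
holds in every $Q_h$ and in no $P_h$. ∎

### 3.3 Local and Global Causality

For $J\subseteq\{0,1,2\}$ and $K\subseteq\{0,1,2,*\}$, define a net $N(J,K)$ as follows. One marked place offers a choice of transitions $a_i$ for $i\in J$. Another offers a choice of $b_j$ for $j\in K$. For each $i\in J\cap K\cap\{1,2\}$, a transition $c_i$ consumes one token produced by $a_i$ and one produced by $b_i$. If $*\in K$, a transition $c_*$ consumes a token produced by $b_*$. Every transition also has a private output place, and labels forget subscripts.

These nets are safe, acyclic and free-choice. They have no auto-concurrency, since different $c$-transitions need different $b$-transitions.

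**Proposition 3.6.** *The nets $N_1=N(\{0,1\},\{0,1,*\})$ and $N_2=N(\{1,2\},\{0,1,2,*\})$ satisfy the same $\mathbb L_\mu$ sentences, but $N_1\not\sim_{hp}N_2$.*

*Proof.* Call a process *dead* if it enables nothing. Call it *ready* if its only continuation is one $c$-event caused by the last event. In both nets, the first event leads to one of four kinds of process.

1. After any $a_i$, only $b$-events are enabled. They lead to dead or ready processes, and both outcomes occur, by $b_0$ and $b_*$.
2. After $b_0$, only $a$-events are enabled, and all lead to dead processes.
3. After $b_1$ or $b_2$, only $a$-events are enabled. They lead to dead or ready processes, and both outcomes occur.
4. After $b_*$, what remains is $c_*$ in parallel with a choice of two $a$-events.

In kinds 1–3, no enabled event is caused by the last one, and maximal traces are singletons. Initially the maximal traces are all the pairs $\{a_i,b_j\}$, and kinds 2, 3 and 4 occur in both nets. Relate processes of the same kind, and relate selected traces whose events lead to the same kinds. This is a bisimulation for the three modalities, so it preserves all $\mathbb L_\mu$ sentences.

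In the hp game Adam plays $a_0$ in $N_1$. Eve answers $a_i$ with $i\in\{1,2\}$. Adam continues with $b_i$ and $c_i$ in $N_2$. Eve loses, because $a_0$ causes no $c$-event. ∎

This contradicts the full logical definability theorem of [10], its two conjectures on free-choice systems, and its identification of $\mathbb L_\mu$-equivalence with $\sim_{thp}$. The step that fails is the passage from locally synchronous runs to synchronous ones. The runs $a_0b_*c_*$ and $a_1b_1c_1$ agree on the dependence of consecutive events, yet their causal orders differ.

## 4 Higher-Order Logic Games for Model-Checking

Fix a finite system and a sentence of $\mathbb G_\mu$. The *verifier* of a subformula is Eve if it lies under an even number of negations, and Adam otherwise.

**Definition 4.1 (Model-checking game).** Positions are pairs $(\rho,\psi)$ of an assignment and a subformula.

- At an atom, the verifier wins iff the atom is true.
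- At $\neg\chi$, play passes to $\chi$.
- At a conjunction, the verifier's opponent picks a conjunct.
- At $\exists X.\chi$, the verifier picks any marked configuration for $X$.
- At a fixpoint formula or a call, play passes to the body with assignment $\rho\langle\bar Y\rangle$. The verifier loses at once if that assignment is infinite or the call is illegal.

In an infinite play, take the outermost variable called infinitely often. The verifier of its binder wins iff the binder is $\nu$. ◁

This is the usual parity game for least fixpoint logic, played on the structure whose elements are the marked configurations, with finiteness and legality as basic relations. The correctness of that game on arbitrary structures [9] gives the following.

**Fact 4.2 (Soundness, completeness, determinacy).** *Interpret each fixpoint variable by its fixpoint, outermost first. If $\rho\models\psi$, the verifier of $\psi$ has a history-free winning strategy from $(\rho,\psi)$. Otherwise the opponent has one.*

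It remains to compute the winner.

### 4.1 Regular Sets of Positions

A *code* of an assignment $\rho$ on $V$ is the word of letters along some listing of $H(\rho)$. Its alphabet is $\Gamma_V=A\times(\{0,1,2\}^V\setminus\{0\})$. A set of assignments is *regular* if the language of *all* codes of its members is regular.

Given a word $(a_1,c_1)(a_2,c_2)\cdots$ over $\Gamma_V$, put $T_i=\{X:c_i(X)\ne0\}$. The *track* of $X$ consists of the positions $i$ with $X\in T_i$. Write $i\lhd j$ if $i<j$, the actions $a_i,a_j$ are dependent, and $T_i\cap T_j\neq\emptyset$.

**Lemma 4.3.** *A word over $\Gamma_V$ is a code iff*

1. *the actions on each track form a run;*
2. *$i\lhd j$ implies $T_j\subseteq T_i$;*
3. *no two positions have the same action and the same $\lhd^+$-predecessors.*

*It then codes exactly one assignment, and $\lhd^*$ is the causal order. In particular, the codes form a regular language.*

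*Proof.* Take a code with listing $e_1e_2\cdots$. Each track lists a configuration, which gives (1). If $i\lhd j$, then $e_i<e_j$ by (U2), which gives (2). If $e_i<e_j$, any track through $j$ contains $i$, so $i\lhd^+j$ by (U2). Finally, (U1) shows that an event is determined by its action and its strict causes, which gives (3).

Conversely, assume (1)–(3). By (U1), the track of $X$ lists a unique configuration. Let $e_j^X$ be its event at position $j$. By (2), all positions $i\lhd^*j$ lie on this track. By (U2), they list exactly the events $e\le e^X_j$. By (U1), this listing is determined by the actions at those positions. Hence $e_j=e_j^X$ does not depend on $X\in T_j$, and its strict causes are the events $e_i$ with $i\lhd^+j$.

Suppose some event occurs at two positions, and choose a minimal such event. Each of its strict causes occurs only once, so the two positions violate (3). Thus $e_1e_2\cdots$ lists the union of the configurations. The colours determine the marks, and with them a unique assignment.

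Conditions (1)–(3) are expressible in MSO. ∎

For $g:U\to V$, let $w|_g$ be the relabelling of $w$ that replaces each colour $c$ by $c\circ g$ and erases the letters whose colour becomes zero. We write $w|_U$ when $g$ is an inclusion. If $w$ codes $\rho$, then $w|_g$ codes $\rho\circ g$. Note that $\rho\langle\bar Y\rangle$ has the form $\rho\circ g$.

**Lemma 4.4.**

1. *If $uv$ codes $\rho|_U$ and $u$ is finite, then $\rho$ has a code $u^+v^+$ with $|u^+|=|u|$, $u^+|_U=u$ and $v^+|_U=v$.*
2. *Atoms, finiteness and legality define regular sets. Regular sets are effectively closed under Boolean operations, inverse images of $\rho\mapsto\rho\circ g$, and existential quantification.*

*Proof.* (1) Call the events of $H(\rho|_U)$ old, and the other events of $H(\rho)$ new. Order the old events as in $uv$, and the new ones as in some listing of $H(\rho)$. Output the events of $u$. Then alternately output the next old event, if there is one, and the next new event, if its causes have all been output. No new event causes an old one, and causes are finite. So this lists $H(\rho)$ as required.

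(2) Atoms and finiteness are MSO-definable on codes by Lemma 4.3. The absence of split cells depends only on which letters occur. Boolean operations and inverse images are computed by (W1), within the language of codes. By part (1), the codes of $\{\rho|_U:\rho\in Q\}$ are exactly the words $w|_U$ such that $w$ codes a member of $Q$. This handles quantifiers. ∎

### 4.2 Decidability

Lemma 4.4 lets us perform one step of a fixpoint iteration on automata. Each step may enlarge the automata, so the difficulty is termination. We show that a legal call restores the quantifier rank spent on the way to it.

A set of finite assignments is *$q$-saturated* if it does not separate two assignments that have $\equiv_q$-equivalent codes. By (W2), there are only finitely many such sets on a given set of variables.

Consider a formula $\theta=[\sigma Z(\bar P;\bar X).\phi](\bar Y)$, a valuation $\mathcal V$ of its free fixpoint variables, and its operator $F$. Call a subformula of $\phi$ *passive* if all its free fixpoint variables are free in $\theta$.

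**Lemma 4.5 (Composition).** *If every passive subformula defines a regular set under $\mathcal V$, then there is a $q$ such that $F$ maps $q$-saturated sets to $q$-saturated sets.*

*Proof.* Write $W=W_Z$. A subformula of $\phi$ is *relevant* if it is not strictly inside a passive one. A fixpoint variable is *inner* if its binder is relevant and not passive.

The parameters of every inner variable include $W$. Indeed, its binder contains a free call of some $Z'$ that is either $Z$ or an inner variable bound further out. All variables of $W_{Z'}$ are free in that call and are bound outside the binder. By induction from the outside, $W\subseteq W_{Z'}$.

*Choice of $q$.* Give the variables of $W$ *level* $0$. A variable bound in $\phi$ has level $i$ if its binder is nested inside exactly $i-1$ quantifiers or fixpoint binders of $\phi$. Let $d$ be the largest level. For a set $V$ of these variables, let $V_i$ consist of those of level at most $i$.

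Choose MSO sentences that define the codes over each such $V$, the truth of each passive subformula, and the legality of each call. Let $q_0\ge1$ bound their ranks, and put $q=q_0+2d$.

*Twins.* Assignments $\rho,\rho'$ on $V\supseteq W$ are *twins* if they have codes $uv$ and $u'v$, with $u,u'$ finite, such that:

- **(T1)** every position of $u$ and of $u'$ lies on the track of some variable of $W$;
- **(T2)** $u|_{V_j}\equiv_{q-2j}u'|_{V_j}$ for $0\le j\le d$.

By (W3), these two codes are $\equiv_{q_0}$-equivalent. Twins are both finite or both infinite, and their restrictions to any set containing $W$ are again twins.

Call a set of assignments *stable* if it separates no twins. On $W$ itself, a set of finite assignments is stable iff it is $q$-saturated. One direction follows from (W3), and the other by taking $v=\varepsilon$. The lemma is therefore the case $\psi=\phi$ of the following claim.

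*Claim.* Let $\psi$ be relevant. Extend $\mathcal V$ by stable sets for $Z$ and for the inner variables free in $\psi$. Then twins agree on $\psi$.

We argue by induction on $\psi$. By restriction, we may assume that $V$ consists of $W$ and the free variables of $\psi$. Passive formulae are settled by the choice of $q_0$, and the Boolean cases are immediate. Three cases remain.

*Quantifiers.* Let $\psi=\exists X.\chi$, with $X$ of level $i$. All variables of $V$ have smaller level, so $u\equiv_{q-2i+2}u'$. Suppose an extension $\rho^+$ of $\rho$ satisfies $\chi$, and take a code $u^+v^+$ of it as in Lemma 4.4(1).

By (W4), $u'$ has an extension $u'^+\equiv_{q-2i}u^+$. Then $u'^+v^+\equiv_{q_0}u^+v^+$, so $u'^+v^+$ is also a code. Its restriction to $V$ is $u'v$, so it codes an extension $\rho'^+$ of $\rho'$.

The two extensions are twins. Condition (T1), and (T2) for $j<i$, are unchanged. For $j\ge i$, (T2) holds by the choice of $u'^+$. Hence $\rho'^+\models\chi$. The converse is symmetric.

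*Inner fixpoints.* Let $\psi=[\sigma' Z'(\bar P';\bar X').\chi](\bar Y')$, with $\bar X'$ of level $i$. By induction, its operator preserves stability. The stable sets of finite assignments include the empty set and the set of all finite assignments, and are closed under arbitrary unions and intersections. So every ordinal approximant is stable, and so is the fixpoint.

Write $\rho\langle\bar Y'\rangle=\rho\circ g$. It remains to check that the codes $u|_g\,v|_g$ and $u'|_g\,v|_g$ make $\rho\circ g$ and $\rho'\circ g$ twins. The map $g$ fixes $\bar P'\supseteq W$. This gives (T1), and (T2) for $j<i$. For $j\ge i$, apply (W3) to $u\equiv_{q-2i+2}u'$, which holds because $V=V_{i-1}$.

*Calls.* Let $\psi=Z'(\bar Y')$, where $Z'$ is $Z$ or inner. Let $i$ be the level of the arguments of $Z'$, and write $\rho\langle\bar Y'\rangle=\rho\circ g$. By the choice of $q_0$, the call is legal at both twins or at neither. Assume it is legal. Put
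$$x=u|_{W_{Z'}},\qquad x'=u'|_{W_{Z'}}.$$
Since $W_{Z'}\subseteq V_i$, we have $x\equiv_{q-2i}x'$. By (T1), no position is erased in forming $x$ or $x'$.

Positions with the same letter in $x$ belong to one cell of $\rho|_{W_{Z'}}$. By legality, they have the same colour under $\rho\circ g$. So there is a relabelling $h$ such that
$$\gamma|_g=h(\gamma|_{W_{Z'}})\quad\text{for every letter }\gamma\text{ of }u .$$
By (W2), $u'$ contains the same letters as $u$, so the same $h$ serves for $u'$. Therefore
$$u|_g=h(x)\equiv_{q-2i}h(x')=u'|_g .$$
This gives (T2) for $j\geq i$, however large the levels of $\bar Y'$ are. For $j<i$, (T2) concerns only parameters and is inherited. Condition (T1) is automatic if $Z'=Z$, and holds otherwise because $g$ fixes $W$. Thus $\rho\circ g$ and $\rho'\circ g$ are twins, and the stable value of $Z'$ does not separate them. ∎

**Theorem 4.6 (Decidability).** *Given a finite system and a $\mathbb G_\mu$ sentence, one can compute, for each subformula $\psi$, an automaton for the codes of the assignments $\rho$ such that Eve wins from $(\rho,\psi)$. In particular, the model-checking game is decidable.*

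*Proof.* We show by induction on formulae that, under any valuation by regular sets, the denotation is effectively regular. Lemma 4.4 covers every case except fixpoints.

For a fixpoint formula, let $Q_0$ be empty if the binder is $\mu$, and the set of all finite assignments if it is $\nu$. Put $Q_{n+1}=F(Q_n)$. By the induction hypothesis, each $Q_n$ is effectively regular, and the passive subformulae define regular sets. By Lemma 4.5, there is a single $q$ for which every $Q_n$ is $q$-saturated.

The sequence is monotone and lies in a finite family, so $Q_{n+1}=Q_n$ for some $n$. We detect this by (W1). Then $Q_n$ is the required fixpoint, and Lemma 4.4 applies it to $\bar Y$.

Finally, compute the values of all fixpoint variables, outermost first, and use Fact 4.2. ∎

**Corollary 4.7.** *Model-checking $\mathbb G_\mu$ is decidable on regular trace event structures.*

### 4.3 The Border of Decidability

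The first two reductions are from the halting problem for two-counter machines.

**Proposition 4.8.** *If each call may exempt one event from the requirement to respect cells, model-checking is undecidable on a fixed one-state system.*

*Proof.* Take two independent loops $a,b$. Represent counter values $(m,n)$ by the configuration with $m+1$ occurrences of $a$ and $n$ of $b$. Use one argument for each instruction. The argument of the current instruction holds this configuration, and the others are empty.

A machine step is MTL-definable and adds or removes at most one event. Apart from a removed event, it splits no cell. A least fixpoint therefore expresses halting. ∎

The full logic $\mu\mathcal L$ of [1] separates binding from execution. It can bind a variable to a future event with a given label and given causal or concurrency relations to bound events. Its modality $\langle z\rangle$ executes the event bound to $z$, if that event is enabled. Fixpoints take event variables as arguments.

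**Proposition 4.9.** *Model-checking $\mu\mathcal L$ is undecidable on a fixed finite safe net.*

*Proof.* Take distinctly labelled transitions $\alpha_0,\dots,\alpha_4$, with indices modulo $5$. Join each $\alpha_i$ and $\alpha_{i+2}$ by a cycle of two places carrying one token, so that they alternate, the smaller index first. The unfolding has no conflicts. Its events are $e_0,e_1,\dots$, where $e_n$ has action $\alpha_n$, and $e_m<e_n$ iff $n\ge m+2$.

Represent the value $n-m\ge0$ by having executed $e_0,\dots,e_{m-1}$ and bound $z$ to $e_n$. Keep $m$ and $n$ modulo $5$ in the finite control.

- Initially, bind $z$ to the enabled $\alpha_0$-event.
- To increment, bind the unique $\alpha_{n+1}$-event concurrent with $z$, and use it as the new $z$.
- To decrement, execute the enabled $\alpha_m$-event.
- The value is zero iff $m\equiv n\pmod 5$ and $z$ is enabled.

Two disjointly labelled copies of the net give two counters. Halting is the least solution of a finite system of equations, one for each control state, with two event arguments. Successive elimination of variables writes this solution with nested least fixpoints. ∎

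The *residual* of a finite configuration consists of the remaining events consistent with it. An event structure is *strongly regular* in the sense of [2] if it is boundedly branching and, for each $k$, has finitely many residuals up to isomorphism, even when one records which of their events are caused by each of $k$ chosen past events.

**Proposition 4.10.** *There are a fixed MTL sentence and a computable family of strongly regular event structures on which the truth of that sentence is undecidable.*

*Proof.* A set of Wang tiles is *4-way deterministic* if the colours of any two adjacent sides determine the tile. Lukkarila [13] proved that it is undecidable whether such a set tiles the plane.

Let $K$ be the colours of such a set. For a tile with west colour $x$ and south colour $y$, let $\mathsf n(x,y)$ and $\mathsf e(x,y)$ be its north and east colours. The partial maps $\mathsf n(x,\cdot)$ and $\mathsf e(\cdot,y)$ are injective. Extend them to permutations. A south side $u\in K^*$ and a west side $v\in K^*$ now determine a coloured rectangle. Call $(u,v)$ *bad* if both words are nonempty and the top right square is not a tile.

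For $u,v\in K^+$, take events $h_u$ and $g_v$, labelled $h$ and $g$. Each family is ordered by prefixes, with incomparable members in conflict, and the two families are concurrent. For each bad $(u,v)$, add an event $z_{u,v}$ labelled $z$. It lies above $h_u$ and $g_v$, and conflicts with every other event not below it.

*Strong regularity.* At most $2|K|+1$ events are enabled at once. A configuration containing a $z$-event has empty residual. Any other finite configuration is given by a pair $(u,v)$.

Let $\alpha(u')$ be the part above $u'$ of the north side of the rectangle $(uu',v)$. Let $\beta(v')$ be the part beside $v'$ of the east side of $(u,vv')$. By the permutation property, $\alpha$ and $\beta$ are bijections of $K^*$ that preserve length and prefixes. Use them to rename the events of the residual.

If $u'$ and $v'$ are nonempty, $(uu',vv')$ is bad iff $(\alpha(u'),\beta(v'))$ is bad. If $v'$ is empty and $v$ is not, the top row above $u'$ can be reconstructed, from left to right, from $\alpha(u')$ and the last colour on the east side of $(u,v)$. The case of empty $u'$ is symmetric. So the residual depends only on whether $(u,v)$ is bad and on the last colours, if any, of its north and east sides.

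A past $h$-event causes exactly the $h$- and $z$-events of the residual, and similarly for $g$. This proves strong regularity.

*The sentence.* It says that some configuration has infinitely many $h$-events and infinitely many $g$-events, and contains the strict causes of no $z$-event in full. Infinity is expressed by nonemptiness and the absence of a maximal element. The sentence holds iff a quadrant can be tiled, and so, by compactness, iff the plane can. ∎

## 5 Higher-Order Logic Games for Bisimulation

The extra move of the thp game lets Adam inspect one concurrent step before committing to a single event. We let him inspect an arbitrary finite computation and keep any initial part of it. Such inspections may be nested.

**Definition 5.1 (Rollback games).** A position of $\mathcal G_r$ is a chain of matches $f_1\subseteq\dots\subseteq f_r\subseteq f$, all initially empty. The $f_i$ are *checkpoints*. Adam either makes a forward move at $f$, or *rolls back*: he picks $i\le r$ and a match $g$ with $f_i\subseteq g\subseteq f$, and all of $f_i,\dots,f_r,f$ become $g$. Eve loses only if she cannot answer a forward move. We write $\mathfrak T_1\sim_r\mathfrak T_2$ if she has a winning strategy. ◁

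Matches and strategies can be inverted and composed, so $\sim_r$ is an equivalence. By definition, ${\sim_0}={\sim_{hp}}$.

### 5.1 Decidability

**Theorem 5.2.** *Given $r$ and two finite systems, it is decidable whether $\mathfrak T_1\sim_r\mathfrak T_2$.*

*Proof.* Form the product system. Its states are pairs of states, and its actions are pairs of equally labelled actions. Two pairs are independent if they are independent in both components.

On a finite configuration of the product, each component generates an order as in (U2). Call the configuration *synchronous* if the two orders coincide. This is MTL-definable, since transitive closure is taken inside one configuration. By (U1)–(U3), synchronous configurations correspond bijectively to matches, and the correspondence preserves and reflects inclusion.

Let all variables range over unmarked configurations. Let $\mathrm{step}$ say that for each side $k$, and each action $a$ enabled on that side at $X_{r+1}$, there is a synchronous $Y$ such that

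- $Y$ extends $X_{r+1}$ by one event whose $k$-th component is $a$, and
- $Z_{r+1}(Y)$ holds.

Using the atoms $\mathrm{at}_s$, this is a finite conjunction. Define
$$\Phi_{r+2}=\mathrm{step}\wedge\bigwedge_{i\le r}\forall Y\,(X_i\subseteq Y\subseteq X_{r+1}\to Z_i(Y)),$$
$$\Phi_i=[\nu Z_i(X_1,\dots,X_{i-1};X_i).\Phi_{i+1}](X_{i-1})\qquad(1\le i\le r+1),$$
where $X_0$ stands for $\emptyset$ and bound variables are renamed apart.

Whenever its side conditions hold, a call of $Z_i$ passes a finite unmarked superset of $X_1\subseteq\dots\subseteq X_i$. It is therefore legal. It resets $X_i,\dots,X_{r+1}$ to that superset. Eve wins all infinite plays. So the model-checking game of $\Phi_1$ is $\mathcal G_r$ with each move divided into several steps, and Theorem 4.6 applies. ∎

### 5.2 A Hierarchy of Equivalences

**Theorem 5.3.** *On finite systems,*
$$ {\sim_{hhp}}=\bigcap_r{\sim_r}\ \subseteq\ \cdots\ \subseteq\ {\sim_2}\ \subseteq\ {\sim_1}\ \subsetneq\ {\sim_{thp}},$$
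*and ${\sim_{r+1}}\ne{\sim_r}$ for infinitely many $r$.*

*Proof.* Adam may ignore the first checkpoint, so ${\sim_{r+1}}\subseteq{\sim_r}$. Every rollback is allowed in the hhp game, so ${\sim_{hhp}}\subseteq{\sim_r}$.

Suppose Adam wins the hhp game. Eve always has finitely many answers, so by König's lemma he wins within some number $r$ of moves. In $\mathcal G_r$ he uses checkpoints $r,r-1,\dots$ for his successive backward moves. Each checkpoint is still empty when he uses it, so he wins there too. This proves the equality. The chain cannot become constant, by Theorem 5.2 and the undecidability of $\sim_{hhp}$ on finite safe nets [12].

Now assume $\mathfrak T_1\sim_1\mathfrak T_2$. In the thp game, Eve keeps a match $f$ such that she wins $\mathcal G_1$ from $(f,f)$. She answers an ordinary move as in $\mathcal G_1$. A rollback that deletes nothing then restores the invariant.

If Adam selects a maximal trace $R$, she simulates its events in $\mathcal G_1$ and reaches a winning position $(f,f')$. Her answers form a set $R'$ of pairwise concurrent events enabled at $f$. This set is maximal. Otherwise Adam could play a further such event at $(f,f')$, and her answer would enlarge $R$. She selects $R'$, and answers Adam's next event by its partner under $f'$. A rollback to this one-pair extension of $f$ restores the invariant.

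For strictness we use Fröschle's nets [6], which are $N_3=N(\{0,1\},\{0,1\})$ and $N_4=N(\{0,1,2\},\{0,1,2\})$. In the first round of the thp game, including any selection of traces, Eve answers index $0$ by $0$ and any other index by $1$. In the second round she can arrange that a $c$-event becomes enabled on both sides or on neither. Maximal traces are singletons by then, and every $c$-event has both earlier events as causes. So $N_3\sim_{thp}N_4$.

In $\mathcal G_1$, Adam plays $a_1,b_2$ in $N_4$. If Eve answers $a_1,b_1$, he wins by playing $c_1$ in $N_3$. Otherwise one of her answers has index $0$. He rolls back to that single pair and completes $a_1b_1c_1$ or $b_2a_2c_2$ in $N_4$. She cannot match the last event. ∎

## 6 Discussion and Related Work

**Mu-Calculi.** The closest logics are those of Gutierrez [10], Madhusudan [14], Baldan and Crafa [1], and Padoan [15]. The contrast between local quantification with fixpoints and global quantification without them is drawn in [10], and is our starting point. Fixpoints with events as arguments come from [1]. Ours carry whole sets of events, possibly from conflicting computations.

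**Bisimulation.** Decidability of $\sim_0$ on finite safe nets is known [11]. Fröschle and Hildebrandt [7] introduced decidable approximations of $\sim_{hhp}$ by restricted backtracking. They bound how far back in a run an undone transition may lie, whereas we bound the nesting of checkpoints. We do not claim that either hierarchy contains the other. Gorrieri and Lanese [8] approach $\sim_{hhp}$ from the opposite side, with finer decidable equivalences on nets.

**Model-checking.** Section 4.1 is a version, on words, of Madhusudan's idea of encoding tuples over an enlarged trace alphabet. The fixpoint-free case of Theorem 4.6 is essentially his theorem. The new step is Lemma 4.5. It uses the composition method [16], and the idea that old elements may only be relabelled uniformly is familiar from clique-width [5].

The theorems of [2,15] hold on all strongly regular event structures, so our improvement on [2] concerns the logic and not the class of models. Proposition 4.10 shows that no logic containing MTL is decidable on that whole class. Its construction borrows from Chalopin and Chepoi, who used deterministic tilings to obtain regular event structures that are not trace regular [3], and pendant events to make configurations visible to a logic [4].

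## 7 Concluding Remarks

On finite systems, decidability of these games does not depend on the second-order moves being local. Quantifiers may range over all conflict-free sets, provided that recursion carries finite histories and does not subdivide them. No elementary procedure is possible, since MTL already expresses satisfiability of MSO on words. We leave open the complexity of $\sim_r$ for fixed $r\ge1$, and whether every inclusion ${\sim_{r+1}}\subseteq{\sim_r}$ is strict.
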